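\documentclass[wcp]{jmlr}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\tr}{\mathrm{tr}\,}

\title[Which fluctuations need no dissipation]{Which fluctuations need no dissipation: exact sampling with anisotropic gradient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Microcanonical Langevin Monte Carlo (MCLMC) keeps its target when isotropic noise of unknown strength is added to the force, although no friction compensates for the noise. It loses this property when the noise is anisotropic, as mini-batch noise is. We ask which families of unknown, position-dependent noise covariances can be absorbed in this way by some dynamics. We answer the question for samplers that respond linearly to the force and can move in every direction. A family can be absorbed if and only if no nonzero, nonnegative homogeneous polynomial of degree above two has all of its Hessians in the span of the family. In that case an isokinetic sampler with one hidden velocity component suffices. In $d\geq3$ dimensions MCLMC needs $d(d+1)/2-1$ linear constraints on the covariance, and we show that the optimal number is exactly three. If friction is allowed, it needs to match only the trace of the covariance. No sampler in the class absorbs all diagonal covariances, but every covariance can be absorbed when two independent gradient estimates are available. We give explicit samplers for three estimates and for matrix-valued parameters. With velocity refreshment the samplers are ergodic, and on a periodic domain their stochastic gradient discretization has bias of second order in the step size.
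\end{abstract}

\section{Introduction}

Gradient-based methods for sampling a distribution $\pi(x)\propto e^{-S(x)}$ often have to work with an estimate of $\nabla S$, for example one computed from a mini-batch of data \citep{WellingTeh}. The error of the estimate acts as a random force. Its covariance $\Sigma(x)$ is unknown, anisotropic and dependent on the position.

In Hamiltonian Monte Carlo (HMC) this force heats the particle, and the usual cure is a friction that matches $\Sigma(x)$ \citep{Chen14}. The general recipes for diffusions that preserve a given measure \citep{Ma15,Barp21} likewise take the diffusion matrix as known. \citet{RobnikSeljak} found a dynamics in which no matching is needed. In their Microcanonical Langevin Monte Carlo (MCLMC) the velocity lies on a sphere, and isotropic noise of any strength can be added to the force without changing the equilibrium.

This raises the question of how far the phenomenon extends. Suppose that $\Sigma(x)$ is only known to lie in a linear space $\cV$ of symmetric matrices. Is there a dynamics that samples exactly when it is simply fed the noisy force? If there is, we say that $\cV$ can be \emph{absorbed}.

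The closest earlier work is by \citet{Sommer26}. They show that isotropic mini-batch noise is harmless for MCLMC and that anisotropic noise biases it, and they reduce the bias by an approximate preconditioning. Their results concern this one dynamics. Adaptive Langevin thermostats \citep{JonesLeimkuhler,Ding14} learn the friction and are exact for constant $\Sigma$. \citet{SekkatStoltz} extend them to covariances spanned by prescribed functions of $x$. Other methods estimate $\Sigma(x)$ from the batch \citep{Shang15,MatthewsWeare}, and \citet{Ye26} prove that such a correction gives a second order bias. Piecewise deterministic samplers are exact under subsampling \citep{ZigZag}. These last two approaches apply nonlinear functions to the gradient estimate, and lie outside our question. To our knowledge, a multiple of one fixed matrix is the only kind of position-dependent covariance that has been shown to need no compensation, and no restriction valid for all dynamics has been found.

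In Sections \ref{sec:det} and \ref{sec:sto} we set up a class of samplers that contains HMC and MCLMC and allows any number of auxiliary variables. In Section \ref{sec:obs} we show that the noise cannot be absorbed, by a sampler that can move in every direction, if there is a polynomial $\psi\neq0$ with
\begin{equation}\label{eq:obs}
\psi\ \text{homogeneous of degree}\ k\geq3,\qquad \psi(p)\geq0\ \text{ and }\ \nabla^2\psi(p)\in\cV\quad\text{for all }p\in\R^d .
\end{equation}
We call such a $\psi$ an \emph{obstruction} for $\cV$. In Section \ref{sec:class} we prove the main result, Theorem \ref{thm:main}: every space without an obstruction can be absorbed. Sections \ref{sec:erg} and \ref{sec:disc} treat ergodicity and discretization. In Section \ref{sec:app} we find the largest dimension of an absorbable space and give explicit samplers.

\section{Deterministic dynamics}\label{sec:det}

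Let $d\geq2$, and let $S$ be smooth with $e^{-S}$ integrable. The position $x$ lies in $\R^d$, and some or all of its coordinates may be periodic. Repeated indices are summed. We consider the ODE
\begin{equation}\label{eq:ode}
\dot x=v(y),\qquad\qquad \dot y=-\partial_iS(x)\,V_i(y).
\end{equation}
The internal state $y$ lies on a connected, complete Riemannian manifold $N$ without boundary. The velocity $v:N\to\R^d$ is smooth, and $V_1,\dots,V_d$ are smooth bounded vector fields. Let $\nu$ be a smooth positive probability density on $N$ under which $v$ has moments of all orders. On a compact $N$ the completeness, boundedness and moment assumptions are automatic. We write $\langle\cdot\rangle$ for the average under $\nu$, and $V_a=a_iV_i$, $v_a=a\cdot v$ for $a\in\R^d$. The drift vector field is $B=v\cdot\partial_x-\partial_iS\,V_i$, and the intended equilibrium is
\[
\rho_\infty=\pi\otimes\nu .
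\]
We say that $\rho_\infty$ is stationary for a generator $\cL$ if $\int\cL\phi\,d\rho_\infty=0$ for all $\phi\in C_c^\infty$.

\begin{theorem}\label{thm:det}
The distribution $\rho_\infty$ is stationary for $B$, for every $S$, if and only if
\begin{equation}\label{eq:v}
v_i=-\dv_\nu V_i,\qquad\text{that is,}\qquad \langle V_i\phi\rangle=\langle v_i\phi\rangle\quad\text{for all }\phi\in C_c^\infty(N).
\end{equation}
\end{theorem}

\begin{proof}
Integration by parts gives $\int B\phi\,d\rho_\infty=\int\partial_iS\,(v_i+\dv_\nu V_i)\,\phi\,d\rho_\infty$, and the value of $\nabla S$ at a point is arbitrary.
\end{proof}

From now on a \emph{sampler} is a triple $(N,\nu,V)$ as above, with $v$ defined by \eqref{eq:v}. HMC is the case where $N=\R^d$, $\nu$ is the standard Gaussian, $V_i=\partial/\partial y_i$ and $v=y$. MCLMC is the case where $N=S^{d-1}$, $\nu$ is uniform, $V_a(u)=(I-uu^T)a/(d-1)$ and $v=u$.

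A sampler is \emph{nondegenerate} if its velocities span $\R^d$. This is necessary for ergodicity on $\R^d$, since otherwise some $a\cdot x$ is conserved. It is \emph{full} if every direction in $\R^d$ is the direction of some nonzero velocity. HMC and MCLMC are full.

\section{Stochastic dynamics}\label{sec:sto}

Now add a rapidly fluctuating error to the force in \eqref{eq:ode}. The white noise limit is the Stratonovich equation \citep{WongZakai}
\begin{equation}\label{eq:sde}
dx=v(y)\,dt,\qquad dy=V_i(y)\circ\big(-\partial_iS(x)\,dt+\sigma_{ij}(x)\,dW_j\big),
\end{equation}
where $\sigma$ is smooth and $\Sigma=\sigma\sigma^T$. We also allow a refreshment of $y$, with a generator $R$ that preserves $\nu$. Examples are $R=0$, the diffusion $\frac{\eta^2}{2}\dv_\nu\nabla$, and resampling at rate $\gamma$, for which $R\phi=\gamma(\langle\phi\rangle-\phi)$. The generator is
\[
\cL=B+\tfrac12\Sigma_{ij}(x)V_iV_j+R .
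\]
For compact $N$ the speed is bounded, so the process does not explode. A distribution that is stationary for $\cL$ is then invariant for the process \citep[Theorem 4.9.17]{EthierKurtz}.

The effect of the noise is described by the symmetric matrix
\begin{equation}\label{eq:H}
H_{ij}(y)=v_iv_j-\tfrac12(V_iv_j+V_jv_i).
\end{equation}
Write $\Sigma:H=\Sigma_{ij}H_{ij}$. We say that the sampler \emph{absorbs} a symmetric matrix $\Sigma$ if $\Sigma:H(y)=0$ for all $y$. The absorbed matrices form a linear space.

\begin{theorem}\label{thm:sto}
The distribution $\rho_\infty$ is stationary for $\cL$ if and only if $\Sigma(x)$ is absorbed for every $x$.
\end{theorem}

\begin{proof}
The terms $B$ and $R$ contribute nothing. Using \eqref{eq:v} twice,
\begin{equation}\label{eq:ibp}
\langle V_iV_j\phi\rangle=\langle v_iV_j\phi\rangle=\langle(v_iv_j-V_jv_i)\phi\rangle .
\end{equation}
Hence $\int\cL\phi\,d\rho_\infty=\frac12\int(\Sigma:H)\,\phi\,d\rho_\infty$.
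\end{proof}

For HMC we have $H=yy^T-I$, and only $\Sigma=0$ is absorbed. For MCLMC we have $H=(d\,uu^T-I)/(d-1)$, and exactly the multiples of $I$ are absorbed, in agreement with \citet{RobnikSeljak} and \citet{Sommer26}.

As \citet{RobnikSeljak} stress, only the distribution of $x$ has to be right. One might therefore hope that unabsorbed noise could distort the distribution of $y$ and still leave that of $x$ intact. The next result excludes this for compact samplers with resampling.

\begin{theorem}\label{thm:marg}
Let $N$ be compact, let $x\in\R^d$, and let $R$ be resampling at a fixed rate $\gamma>0$. Fix a matrix $\sigma_0$. Suppose that for every $S$ and every smooth scalar $\alpha$, the process with $\sigma(x)=\alpha(x)\sigma_0$ has an invariant distribution with $x$-marginal $\pi$. Then $\Sigma_0=\sigma_0\sigma_0^T$ is absorbed.
\end{theorem}

\begin{proof}
Let $P_t$ be the semigroup of \eqref{eq:sde} without refreshment, and let $\rho$ be the invariant distribution. Resampling maps $\rho$ to $\rho_\infty$. Conditioning on the last resampling time gives
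\[
\rho=e^{-\gamma t}\rho P_t+\gamma\int_0^te^{-\gamma\tau}\rho_\infty P_\tau\,d\tau .
\]
For $f\in C_c^\infty(\R^d)$ put $F(t)=\int P_tf\,d\rho_\infty$. Letting $t\to\infty$ yields $\gamma\int_0^\infty e^{-\gamma\tau}F(\tau)\,d\tau=F(0)$. For $\lambda>0$, the process $(\lambda x_{t/\lambda},y_{t/\lambda})$ solves \eqref{eq:sde} with the potential $S(\cdot/\lambda)$ and the amplitude $\lambda^{-1/2}\alpha(\cdot/\lambda)$. The hypothesis applies to it too, so the identity holds with every rate $\lambda\gamma$ in place of $\gamma$. By uniqueness of Laplace transforms, $F$ is constant.

Put $D=\frac12(\Sigma_0)_{ij}V_iV_j$ and $h=\Sigma_0:H$. Then $0=F'''(0)=\int(B+\alpha^2D)^3f\,d\rho_\infty$. Since $\alpha$ can be multiplied by any constant, the part linear in $\alpha^2$ vanishes separately. Terms that begin with $B$ integrate to zero, which leaves $\int\alpha^2DB^2f\,d\rho_\infty=0$. By \eqref{eq:ibp}, and since $\alpha$ is arbitrary, $\langle h\,B^2f\rangle=0$ at every $x$. But
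\[
B^2f=v_iv_j\,\partial_i\partial_jf-(V_iv_j)\,\partial_iS\,\partial_jf ,
\]
and $\nabla^2f$, $\nabla f$ and $\nabla S$ can be prescribed independently at a point. So $h$ is orthogonal to all the functions $v_iv_j$ and $V_iv_j$. It is a linear combination of them, and hence $h=0$.
\end{proof}

\section{Obstruction}\label{sec:obs}

\begin{theorem}\label{thm:obs}
If a sampler absorbs $\cV$ and $\psi$ is an obstruction for $\cV$, then $\psi(v(y))=0$ for all $y$. In particular the sampler is not full. If $\cV$ contains a matrix of rank one, the sampler is degenerate.
\end{theorem}

\begin{proof}
Let $k$ be the degree of $\psi$, and consider the vector field $X=(\partial_i\psi)(v)\,V_i$ on $N$. By \eqref{eq:v}, \eqref{eq:H} and Euler's identity,
\begin{equation}\label{eq:heat}
\dv_\nu X=(\partial_i\partial_j\psi)(v)\,V_iv_j-v_i(\partial_i\psi)(v)=k(k-2)\,\psi(v)-\nabla^2\psi(v):H .
\end{equation}
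The last term is zero because $\nabla^2\psi(v)\in\cV$. We now integrate as in \citet{Gaffney}. By completeness there are compactly supported cutoffs $0\leq\chi_n\leq1$ with $\chi_n\to1$ and $\sup|\nabla\chi_n|\to0$. Since $\langle|X|\rangle<\infty$,
\[
k(k-2)\langle\chi_n\psi(v)\rangle=-\langle X\chi_n\rangle\longrightarrow0 .
\]
As $\psi\geq0$, we get $\psi(v)\equiv0$. For a full sampler this would force $\psi=0$ by homogeneity. If $aa^T\in\cV$ with $a\neq0$, then $(a\cdot p)^4$ is an obstruction, so $v_a\equiv0$.
\end{proof}

Equation \eqref{eq:heat} has a physical meaning. Take a compact sampler in equilibrium and switch on noise with $\Sigma=aa^T$. Averaging \eqref{eq:heat} for $\psi=(a\cdot p)^4$ shows that the mean of $v_a^2$ starts to grow at the rate
\[
\tfrac12\langle v_a^2\;a\cdot Ha\rangle=\tfrac13\langle v_a^4\rangle .
\]
Noise along a single direction therefore heats that direction, whatever the design of the sampler. The diagonal covariances span a space that contains matrices of rank one, and so do the Kronecker products. Neither family can be absorbed by a nondegenerate sampler.

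Appendix \ref{app} shows that there are obstructions that do not come from matrices of rank one.

\section{Classification}\label{sec:class}

We now prove the converse. Throughout this section $\cV$ contains no matrix of rank one. Let $Q^1,\dots,Q^n$ be a basis of its orthogonal complement $\cV^\perp$ among the symmetric matrices, and put $Q^l(\xi)=\xi\cdot Q^l\xi$. A function $\psi$ has all its Hessians in $\cV$ exactly when $Q^l(\partial)\psi=0$ for all $l$. Since $\xi\xi^T\notin\cV$ for $\xi\neq0$, the quartic
\[
\Lambda(\xi)=\sum_lQ^l(\xi)^2
\]
is positive away from the origin, and $\Lambda(\partial)$ is elliptic. We use three standard facts about such operators \citep{HormanderBook}. There is a fundamental solution; a distribution $f$ is smooth wherever $\Lambda(\partial)f$ is smooth; and $f$ is real analytic wherever $\Lambda(\partial)f=0$. For a function $f$ we set
\[
F[f]=\sum_l\big(Q^l(\partial)f\big)\,Q^l ,
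\]
so that $F[f]$ takes values in $\cV^\perp$ and $\partial_i\partial_jF[f]_{ij}=\Lambda(\partial)f$.

We look for a sampler whose state is the velocity $p$ itself, in the open unit ball $\Ball$, with density $\mu$ and vector fields $V_i=(p_ip_j-T_{ij}/\mu)\,\partial_j$. Then $H$ is the symmetric part of $T/\mu$. With $\cE=p\cdot\nabla$, condition \eqref{eq:v} becomes
\begin{equation}\label{eq:bal}
\partial_jT_{ij}=p_i\,(\cE+d+2)\,\mu\qquad\text{in }\Ball .
\end{equation}
The point of this ansatz is that the problem is now linear in $(\mu,T)$. Put $s=1-|p|^2$ and $\cX=s^{-1/2}C^\infty(\overline\Ball)$. We call $\mu\in\cX$, of any sign, \emph{balanced} if \eqref{eq:bal} has a solution $T$ with entries in $\cX$ whose symmetric part takes values in $\cV^\perp$. The balanced functions form a linear space.

Underdetermined divergence equations with a given source have a general theory \citep{Delay,Isett25}, and measures that reproduce the solutions of homogeneous systems were studied by \citet{Zalcman}. Our difficulty is that $\mu$ must be positive. We first produce three kinds of balanced functions by hand, and then find a positive one by duality.

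\begin{lemma}[Double divergences]\label{lem:dd}
\begin{enumerate}
\item[(a)] For $\phi\in C_c^\infty(\Ball)$, each function $Q^l(\partial)\phi$ is balanced.
\item[(b)] The function $w=\Lambda(\partial)s^{7/2}$ is balanced, and $s^{1/2}w>0$ on $\partial\Ball$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F:\Ball\to\cV^\perp$ be smooth and let $\mu=\partial_i\partial_jF_{ij}$. Put $G=(\cE+d)F$ and $\zeta_i=\partial_jG_{ij}$. The commutation rule $\partial_j\cE=(\cE+1)\partial_j$ gives $\partial_j\zeta_j=(\cE+d+2)\mu$. Define
\[
T_{ij}=p_i\zeta_j-p_j\zeta_i+(\cE+d-2)G_{ij}.
\]
Its symmetric part lies in $\cV^\perp$, and
\[
\partial_jT_{ij}=(\zeta_i+p_i\,\partial_j\zeta_j)-(\cE+d)\zeta_i+(\cE+d-1)\zeta_i=p_i(\cE+d+2)\mu .
\]
For (a), take $F=\phi\,Q^l$. Then $\mu$ and $T$ have compact support in $\Ball$, so they lie in $\cX$. For (b), take $F=F[s^{7/2}]$. Then $\mu$ and $T$ involve at most four derivatives of $s^{7/2}$, with polynomial coefficients, so they are polynomials times $s^{-1/2}$. On $\partial\Ball$,
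\[
s^{1/2}w=\tfrac72\cdot\tfrac52\cdot\tfrac32\cdot\tfrac12\,\Lambda(-2p)=105\,\Lambda(p)>0 .
\]
\end{proof}

\begin{lemma}[Reproducing kernel]\label{lem:K}
There is $K\in C_c^\infty(\Ball)$ such that $K$ and $\Delta K$ are balanced, and
\[
\int K\psi=\psi(0),\qquad\int(\Delta K)\,\psi=\Delta\psi(0)
\]
for every $\psi$ with $\Lambda(\partial)\psi=0$ in $\Ball$.
\end{lemma}

\begin{proof}
Let $\Phi$ be a real fundamental solution of $\Lambda(\partial)$, and let $\chi\in C_c^\infty(\Ball)$ equal one near the origin. Put $K=\delta-\Lambda(\partial)(\chi\Phi)$. It vanishes near the origin and is smooth elsewhere, so $K\in C_c^\infty(\Ball)$. The two integral formulas follow by moving the derivatives onto $\psi$.

We have $(\cE+d)\delta=\partial_i(p_i\delta)=0$ and $\cE\Lambda(\partial)=\Lambda(\partial)(\cE-4)$. Therefore
\[
(\cE+d)K=\Lambda(\partial)\kappa,\qquad\text{where}\quad\kappa=-(\cE+d-4)(\chi\Phi).
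\]
The left side is smooth, so $\kappa\in C_c^\infty(\Ball)$. Applying $\Delta$ gives $(\cE+d+2)\Delta K=\Lambda(\partial)\Delta\kappa$. For both $\mu=K$ and $\mu=\Delta K$ it follows that
\[
(\cE+d)(\cE+d+2)\mu=\Lambda(\partial)f\quad\text{with }f\in C_c^\infty(\Ball),
\]
namely with $f=(\cE+d-2)\kappa$ and $f=(\cE+d-4)\Delta\kappa$ respectively. This says that the vector field
\[
Z_i=p_i(\cE+d+2)\mu-\partial_jF[f]_{ij}
\]
is divergence free. It is also smooth and compactly supported in $\Ball$. The compactly supported de Rham cohomology of a ball vanishes in degree $d-1$ \citep[Section 4]{BottTu}. Hence $Z_i=\partial_j\Omega_{ij}$ for an antisymmetric $\Omega$ with entries in $C_c^\infty(\Ball)$, and $T=F[f]+\Omega$ solves \eqref{eq:bal}.
\end{proof}

\begin{lemma}[Positivity]\label{lem:pos}
If $\cV$ has no obstruction, there is a balanced $\mu$ with $s^{1/2}\mu>0$ on $\overline\Ball$.
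\end{lemma}

\begin{proof}
Suppose not. Then the subspace $\{s^{1/2}\mu:\mu\text{ balanced}\}$ of $C(\overline\Ball)$ misses the open convex cone of strictly positive functions. By the Hahn--Banach theorem it is annihilated by a nonzero positive measure $\lambda$ on $\overline\Ball$. Let $\psi$ be the restriction of $s^{1/2}\lambda$ to $\Ball$.

By Lemma \ref{lem:dd}(a), $Q^l(\partial)\psi=0$ for all $l$ in the sense of distributions. So $\Lambda(\partial)\psi=0$, and $\psi$ is a nonnegative real analytic function. By Lemma \ref{lem:dd}(b), $\lambda$ cannot be concentrated on $\partial\Ball$, so $\psi\not\equiv0$. By Lemma \ref{lem:K}, $\psi(0)=\Delta\psi(0)=0$.

Let $\psi_k$ be the lowest nonzero homogeneous term in the Taylor series of $\psi$ at the origin. It is nonnegative, being the limit of $t^{-k}\psi(tp)$ as $t\downarrow0$. It satisfies $Q^l(\partial)\psi_k=0$, because these operators are homogeneous. We have $k\neq0$ since $\psi(0)=0$. We have $k\neq1$ since a nonnegative linear form is zero. We have $k\neq2$ since a nonnegative quadratic form with zero trace is zero. So $\psi_k$ is an obstruction, which is a contradiction.
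\end{proof}

\begin{theorem}[Classification]\label{thm:main}
A linear space $\cV$ of symmetric $d\times d$ matrices is absorbed by some full sampler if and only if it has no obstruction \eqref{eq:obs}. In that case one can take $N=S^d\subset\R^{d+1}$, with $v$ the projection on the first $d$ coordinates.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{thm:obs}. Suppose that $\cV$ has no obstruction. It then contains no matrix of rank one, so the lemmas apply. Take $\mu=s^{-1/2}m$ from Lemma \ref{lem:pos}, and the corresponding $T$. The matrix $A=pp^T-T/\mu$ is smooth on $\overline\Ball$. Since $\partial_j(\mu p_ip_j)=p_i(\cE+d+1)\mu$, Equation \eqref{eq:bal} gives
\begin{equation}\label{eq:A}
\partial_j(\mu A_{ij})=-p_i\mu .
\end{equation}
Inserting $\partial_j\log\mu=p_j/s+\partial_j\log m$, we find
\[
A_{ij}p_j=-s\,c_i,\qquad\text{where}\quad c_i=p_i+\partial_jA_{ij}+A_{ij}\partial_j\log m\in C^\infty(\overline\Ball).
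\]
On $S^d=\{(p,q):|p|^2+q^2=1\}$ define
\[
V_i=A_{ij}(p)\,\partial_{p_j}+c_i(p)\,q\,\partial_q .
\]
These fields are smooth. They are tangent to the sphere, because $A_{ij}p_j+c_iq^2=0$ there. Let $\nu$ be proportional to $m(p)$ times the surface measure.

On each open hemisphere $p$ is a chart with surface element $s^{-1/2}dp$. In this chart $\nu\propto\mu\,dp$ and $V_i=A_{ij}\partial_j$. So \eqref{eq:A} says that $v=p$. Then $V_iv_j=A_{ij}$, and $H$ is the symmetric part of $T/\mu$, which lies in $\cV^\perp$. By continuity, $v=p$ and $H\in\cV^\perp$ also hold on the equator. The sampler is full and absorbs $\cV$.
\end{proof}

For a given $\cV$, only finitely many degrees need to be examined. If $\cV$ contains a matrix of rank one, there is a quartic obstruction. Otherwise let $w$ be as in Lemma \ref{lem:dd}(b). The derivatives of $s^{7/2}$ up to order three vanish on $\partial\Ball$, so an obstruction of degree $k$ satisfies
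\[
0=\int_\Ball w\psi=\int_{S^{d-1}}\psi(u)\int_0^1t^{k+d-1}w(tu)\,dt\,du .
\]
For large $k$ the inner integral is positive for every $u$, since $w>0$ near $\partial\Ball$. This is impossible for a nonzero $\psi\geq0$.

\section{Ergodicity}\label{sec:erg}

In this section and the next, the sampler is nondegenerate, $N$ is compact, $N$ and $v$ are real analytic, and $R=\frac{\eta^2}{2}\dv_\nu\nabla$ with $\eta>0$. This includes the samplers constructed in Theorem \ref{thm:main}. As in \citet{RobnikSeljak}, the first step is a bracket condition.

\begin{lemma}[H\"ormander's condition]\label{lem:horm}
For every smooth $\sigma$, including $\sigma=0$, the generator $\cL$ satisfies the parabolic H\"ormander condition at every point.
\end{lemma}

\begin{proof}
Write $\cL=Y_0+\sum_{\beta\geq1}Y_\beta^2$. All the fields $Y_\beta$ are tangent to $N$. Those that come from $R$ are independent of $x$ and span each tangent space of $N$. Modulo fields tangent to $N$ we have $Y_0=v\cdot\partial_x$, and for fields that come from $R$,
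\[
[Y_{\beta_1},[\dots,[Y_{\beta_n},Y_0]]]=(Y_{\beta_1}\cdots Y_{\beta_n}v)\cdot\partial_x .
\]
Suppose that $a$ is orthogonal to all of these vectors, $n\geq1$, at some point. Then all derivatives of $v_a$ vanish there, so $v_a$ is constant by analyticity. Its mean is zero by \eqref{eq:v}, so $a=0$ by nondegeneracy.
\end{proof}

\begin{theorem}[Ergodicity]\label{thm:erg}
If $\Sigma(x)$ is absorbed for every $x$, then $\rho_\infty$ is the only invariant distribution. From every initial state, time averages of bounded measurable observables converge almost surely to their averages under $\rho_\infty$.
\end{theorem}

\begin{proof}
Invariance follows from Theorem \ref{thm:sto}. By Lemma \ref{lem:horm}, the transition probabilities have densities that are smooth in both arguments \citep{Hormander67,IchiharaKunita}. They have total mass one, so by Scheff\'e's lemma the semigroup $P_t$ maps bounded functions to continuous functions. If $P_t1_U=1_U$ almost everywhere, then $P_t1_U$ is a continuous function with values in $\{0,1\}$ on a connected space, and hence constant. So $\rho_\infty$ is ergodic. Birkhoff's theorem gives the convergence from almost every initial state. It extends to every initial state, because the law at time one has a density. This also implies uniqueness.
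\end{proof}

\section{Discretization}\label{sec:disc}

Actual mini-batch noise is neither white nor Gaussian. Absorption nevertheless removes its leading effect. Let all coordinates of $x$ be periodic. Let $g(x)$ be a random vector with mean $\nabla S(x)$, smooth covariance $\Sigma(x)$ and uniformly bounded third moment. One step of size $\epsilon$ consists of four updates:
\begin{enumerate}
\item run the refreshment for a time $\epsilon$;
\item replace $x$ by $x+\epsilon v(y)/2$;
\item draw a fresh $g=g(x)$, and move $y$ along $-V_g$ for a time $\epsilon$;
\item replace $x$ by $x+\epsilon v(y)/2$.
\end{enumerate}

\begin{theorem}\label{thm:disc}
Suppose that $\Sigma(x)$ is absorbed for every $x$. For each smooth $f$ there is a constant $C$ such that every invariant distribution $\rho_\epsilon$ of the chain, $0<\epsilon\leq1$, satisfies
\[
\Big|\int f\,d\rho_\epsilon-\int f\,d\rho_\infty\Big|\leq C\epsilon^2 .
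\]
\end{theorem}

\begin{proof}
We use the standard expansion of the invariant measure \citep{TalayTubaro,Abdulle14}. Update 3 acts on a smooth observable as
\[
1-\epsilon V_{\nabla S}+\tfrac12\epsilon^2\big(V_{\nabla S}^2+\Sigma_{ij}V_iV_j\big)+O(\epsilon^3),
\]
in the supremum norm. All four updates are contractions in this norm, so their expansions can be multiplied. The transition operator is thus $P=1+\epsilon\cL_1+\epsilon^2\cL_2+O(\epsilon^3)$ on each smooth function, where
\[
\cL_1=B+R,\qquad\cL_2=\tfrac12R^2+RB+\tfrac12B^2+\tfrac12\Sigma_{ij}V_iV_j .
\]
By Theorems \ref{thm:det} and \ref{thm:sto}, $\cL_2\phi$ has mean zero under $\rho_\infty$ for every smooth $\phi$.

By Lemma \ref{lem:horm}, $\cL_1$ and its adjoint $R-B$ in $L^2(\rho_\infty)$ are subelliptic on a compact manifold \citep{Hormander67}. So $\cL_1\phi=u$ has a smooth solution whenever $u$ is smooth and orthogonal to the smooth solutions of $(R-B)h=0$. Such an $h$ satisfies $\int hRh\,d\rho_\infty=0$, so it does not depend on $y$. Then $v\cdot\partial_xh=0$, and $h$ is constant by nondegeneracy.

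We may assume that $f$ has mean zero. Solve $\cL_1\phi_0=f$ and $\cL_1\phi_1=-\cL_2\phi_0$. Then
\[
(P-1)(\phi_0+\epsilon\phi_1)=\epsilon f+O(\epsilon^3).
\]
The left side integrates to zero against $\rho_\epsilon$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{How much must be known about the noise}

MCLMC absorbs a space of dimension one. Almost all dimensions can in fact be absorbed at once.

\begin{theorem}[Three constraints]\label{thm:three}
Let $d\geq3$. Some full sampler on $S^d$ absorbs every $\Sigma$ with
\begin{equation}\label{eq:three}
\Sigma_{12}=0,\qquad\Sigma_{11}=\Sigma_{22}=\tr\Sigma/d .
\end{equation}
No nondegenerate sampler absorbs a space of codimension at most two that contains a positive definite matrix.
\end{theorem}

\begin{proof}
Let $\psi\geq0$ be homogeneous of degree $k\geq3$, with Hessians that satisfy \eqref{eq:three}. Write $p=(z,z')\in\R^2\times\R^{d-2}$. The equations $\partial_1\partial_2\psi=0$ and $\partial_1^2\psi=\partial_2^2\psi$ imply that all third derivatives in $z$ vanish, and that
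\[
\psi=a(z')\,|z|^2+b(z')\cdot z+c(z').
\]
The remaining equation is $\Delta_{z'}\psi=2(d-2)a$. It gives $\Delta a=0$ and $\Delta c=2(d-2)a$. Nonnegativity of $\psi$ gives $a\geq0$ and $c\geq0$. A nonnegative harmonic function that vanishes at the origin is zero. Hence $a=0$, and then $c=0$. Now $\psi=b\cdot z\geq0$ forces $\psi=0$. There is no obstruction, and Theorem \ref{thm:main} applies.

For the second claim, let $Q^1$ and $Q^2$ span $\cV^\perp$. By Theorem \ref{thm:obs}, $\cV$ contains no matrix of rank one, so the two forms have no common nonzero real zero. For $d\geq3$, two such forms have a positive definite linear combination \citep{Calabi}. That combination cannot be orthogonal to a positive definite matrix.
\end{proof}

The classification also settles what can be gained by adding friction, as long as the equilibrium is kept fixed.

\begin{theorem}[Fixed friction]\label{thm:fric}
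Let $\mathcal C$ be a nonempty set of covariance matrices. The following are equivalent.
\begin{enumerate}
\item[(a)] There are a full sampler and a vector field $Y$ on $N$ such that $\rho_\infty$ is stationary for $\cL+Y$ whenever $\Sigma(x)$ takes values in $\mathcal C$.
\item[(b)] The span of the differences of elements of $\mathcal C$ has no obstruction.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Subtracting the stationarity conditions for two constant covariances shows that their difference is absorbed, so (b) holds. Assume (b). Take a full sampler that absorbs the differences, fix $\Sigma_0\in\mathcal C$, and put $Y=-\frac12(\Sigma_0)_{ij}v_iV_j$. By \eqref{eq:ibp},
\[
\int(\cL+Y)\phi\,d\rho_\infty=\tfrac12\int\big((\Sigma-\Sigma_0):H\big)\phi\,d\rho_\infty=0 .
\]
\end{proof}

The traceless matrices have no obstruction, since it would be a nonnegative harmonic polynomial vanishing at the origin. So friction needs to match only the total power of the noise. Here the sampler can be written down. On $S^d$, let $\nu$ be proportional to $2+q$ times the surface measure, and let $V_a=q\,a\cdot\partial_p-(a\cdot p)\,\partial_q$. These rotations preserve the surface measure, so
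\[
v_a=-V_a\log(2+q)=\frac{a\cdot p}{2+q},\qquad V_av_b=\frac{q\,a\cdot b}{2+q}+v_av_b,\qquad H=-\frac{q}{2+q}\,I .
\]
With the friction $Y=-\frac{1}{2d}\tr\Sigma(x)\,v_iV_i$, this sampler is exact for every covariance $\Sigma(x)$.

\subsection{Independent mini-batches}

Suppose that nothing is known about $\Sigma(x)$. By Theorem \ref{thm:obs}, one gradient estimate is then not enough. With several estimates, their differences provide extra inputs of mean zero. We regard these as noisy forces along extra periodic coordinates on which $S$ does not depend. The extra coordinates never need to be computed.

Two independent, identically distributed estimates $g_1,g_2$ suffice. The inputs $(g_1+g_2)/2$ and $(g_1-g_2)/2$ are uncorrelated and have equal covariances, so their joint covariance lies in $\cV=\{\Sigma\oplus\Sigma\}$. If $\psi(p,p')$ has its Hessians in $\cV$, then $\psi=\psi_1(p)+\psi_2(p')$ with $\nabla^2\psi_1(p)=\nabla^2\psi_2(p')$. Both sides are then constant, so $\psi$ has degree at most two. By Theorem \ref{thm:main}, a single sampler is exact for all covariances.

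With three estimates there is an explicit solution, which adds one angle $\theta$ to any given sampler. Use the inputs
\[
\frac{g_1+g_2+g_3}{3},\qquad\frac{g_1-g_2}{\sqrt6},\qquad\frac{g_1+g_2-2g_3}{\sqrt{18}} .
\]
They have means $\nabla S$, $0$ and $0$, are uncorrelated, and have equal covariances. Fix $r>0$. On $N\times S^1$, with $\theta$ uniform, let the three inputs act through
\begin{align*}
V^0_a&=V_a,\\
V^1_a&=-r\cos\theta\;V_a-(r+r^{-1})\sin\theta\;v_a\,\partial_\theta,\\
V^2_a&=-r\sin\theta\;V_a+(r+r^{-1})\cos\theta\;v_a\,\partial_\theta .
\end{align*}

\begin{theorem}\label{thm:angle}
For every sampler with compact $N$, the extended sampler absorbs $\Sigma\oplus\Sigma\oplus\Sigma$ for all $\Sigma$. Without gradient noise it reduces to the original dynamics.
\end{theorem}

\begin{proof}
By \eqref{eq:v}, $v^0_a=v_a$, $v^1_a=r^{-1}\cos\theta\,v_a$ and $v^2_a=r^{-1}\sin\theta\,v_a$. Therefore
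\[
\sum_{n=0}^2V^n_av^n_a=(1-\cos^2\theta-\sin^2\theta)\,V_av_a+(1+r^{-2})\,v_a^2=\sum_{n=0}^2(v^n_a)^2 .
\]
This is the claim for $\Sigma=aa^T$, and such matrices span the symmetric matrices. Without noise the last two inputs vanish.
\end{proof}

Theorems \ref{thm:erg} and \ref{thm:disc} apply to the extension of MCLMC, whose vector fields cost $O(d)$ operations to evaluate. The mechanism can be seen on observables that do not depend on $\theta$, where
\[
\sum_n(V_a^n)^2=(1+r^2)(V_a^2-v_aV_a).
\]
The noise-induced drift, familiar from thermal ratchets \citep{Buttiker}, is exactly the friction that the unknown covariance calls for. The noise felt by $y$ grows by the factor $1+r^2$.

\subsection{Matrix-valued parameters}

A single estimate can be enough when the noise has structure. Let $x$ be an $n\times k$ matrix, with $n\geq3$ and $k\leq n$. Let $N=\{U\in\R^{n\times k}:U^TU=I\}$, or $N=SO(n)$ if $k=n$, with the uniform distribution. Let a force $F\in\R^{n\times k}$ act through
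\[
V_F(U)=\frac{F-UF^TU}{n-1}.
\]
Up to a constant, this is the gradient of $F:U$ in the canonical metric \citep{Edelman}. For $k=1$ it is MCLMC.

\begin{theorem}\label{thm:stiefel}
This sampler is nondegenerate and has $v=U$. It absorbs every covariance $I_n\otimes C$, that is, $\mathbb E\,F_{ia}F_{jb}=\delta_{ij}C_{ab}$. If $k=n$, it absorbs every Kronecker sum $C'\otimes I+I\otimes C$.
\end{theorem}

\begin{proof}
Let $J_{ij}=e_ie_j^T-e_je_i^T$. Then $(n-1)V_F=\sum_{i<j}(F:J_{ij}U)\,J_{ij}U$. The fields $J_{ij}U$ preserve $\nu$, and $\sum_{i<j}J_{ij}^2=-(n-1)I$. So $\dv_\nu V_F=-F:U$, which means that $v=U$. Nondegeneracy follows from $\langle U_{ia}U_{jb}\rangle=\delta_{ij}\delta_{ab}/n$. The quadratic form of $H$ is
\[
F\longmapsto(F:U)^2-\frac{F:F-\tr(F^TUF^TU)}{n-1}.
\]
Its mean under the covariance $I_n\otimes C$ is $\tr C-(n\,\tr C-\tr C)/(n-1)=0$. For $k=n$ the form is unchanged when $F$ and $U$ are both transposed, so $C'\otimes I$ is absorbed as well.
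\end{proof}

\section{Conclusions}

Among samplers that respond linearly to the force and can move in every direction, a family of noise covariances needs no dissipation exactly when its span does not contain all the Hessians of a nonzero, nonnegative form of degree above two. The isotropic noise of MCLMC is the smallest example, and the largest ones have codimension three. What remains of the fluctuation-dissipation theorem is the identity \eqref{eq:heat}, which no choice of auxiliary variables can avoid.

These results concern bias, and we make no claim about mixing times. The sampler of Theorem \ref{thm:main} comes from a duality argument. Its vector fields may be large in high dimension, and so may the constant in Theorem \ref{thm:disc}. The explicit samplers of Section \ref{sec:app} have not been tested numerically.

\begin{thebibliography}{99}

\bibitem[Abdulle et~al.(2014)]{Abdulle14}
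A.~Abdulle, G.~Vilmart, and K.~C. Zygalakis.
High order numerical approximation of the invariant measure of ergodic SDEs.
\emph{SIAM J. Numer. Anal.}, 52:1600--1622, 2014.

\bibitem[Barp et~al.(2021)]{Barp21}
A.~Barp, S.~Takao, M.~Betancourt, A.~Arnaudon, and M.~Girolami.
A unifying and canonical description of measure-preserving diffusions.
arXiv:2105.02845, 2021.

\bibitem[Bierkens et~al.(2019)]{ZigZag}
J.~Bierkens, P.~Fearnhead, and G.~Roberts.
The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data.
\emph{Ann. Statist.}, 47:1288--1320, 2019.

\bibitem[Bott and Tu(1982)]{BottTu}
R.~Bott and L.~W. Tu.
\emph{Differential Forms in Algebraic Topology}. Springer, 1982.

\bibitem[B\"uttiker(1987)]{Buttiker}
M.~B\"uttiker.
Transport as a consequence of state-dependent diffusion.
\emph{Z. Phys. B}, 68:161--167, 1987.

\bibitem[Calabi(1964)]{Calabi}
E.~Calabi.
Linear systems of real quadratic forms.
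\emph{Proc. Amer. Math. Soc.}, 15:844--846, 1964.

\bibitem[Chen et~al.(2014)]{Chen14}
T.~Chen, E.~B. Fox, and C.~Guestrin.
Stochastic gradient Hamiltonian Monte Carlo.
In \emph{ICML}, 2014.

\bibitem[Delay(2010)]{Delay}
E.~Delay.
Smooth compactly supported solutions of some underdetermined elliptic PDE, with gluing applications.
arXiv:1003.0535, 2010.

\bibitem[Ding et~al.(2014)]{Ding14}
N.~Ding, Y.~Fang, R.~Babbush, C.~Chen, R.~D. Skeel, and H.~Neven.
Bayesian sampling using stochastic gradient thermostats.
In \emph{NeurIPS}, 2014.

\bibitem[Edelman et~al.(1998)]{Edelman}
A.~Edelman, T.~A. Arias, and S.~T. Smith.
The geometry of algorithms with orthogonality constraints.
\emph{SIAM J. Matrix Anal. Appl.}, 20:303--353, 1998.

\bibitem[Ethier and Kurtz(1986)]{EthierKurtz}
S.~N. Ethier and T.~G. Kurtz.
\emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Gaffney(1954)]{Gaffney}
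M.~P. Gaffney.
A special Stokes's theorem for complete Riemannian manifolds.
\emph{Ann. of Math.}, 60:140--145, 1954.

\bibitem[H\"ormander(1967)]{Hormander67}
L.~H\"ormander.
Hypoelliptic second order differential equations.
\emph{Acta Math.}, 119:147--171, 1967.

\bibitem[H\"ormander(1983)]{HormanderBook}
L.~H\"ormander.
\emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem[Ichihara and Kunita(1974)]{IchiharaKunita}
K.~Ichihara and H.~Kunita.
A classification of the second order degenerate elliptic operators and its probabilistic characterization.
\emph{Z. Wahrsch. Verw. Gebiete}, 30:235--254, 1974.

\bibitem[Isett et~al.(2025)]{Isett25}
P.~Isett, Y.~Mao, S.-J. Oh, and Z.~Tao.
Integral formulas for under/overdetermined differential operators via recovery on curves and the finite-dimensional cokernel condition I: General theory.
arXiv:2509.04617, 2025.

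\bibitem[Jones and Leimkuhler(2011)]{JonesLeimkuhler}
A.~Jones and B.~Leimkuhler.
Adaptive stochastic methods for sampling driven molecular systems.
\emph{J. Chem. Phys.}, 135:084125, 2011.

\bibitem[Ma et~al.(2015)]{Ma15}
Y.-A. Ma, T.~Chen, and E.~B. Fox.
A complete recipe for stochastic gradient MCMC.
In \emph{NeurIPS}, 2015.

\bibitem[Matthews and Weare(2018)]{MatthewsWeare}
C.~Matthews and J.~Weare.
Langevin Markov chain Monte Carlo with stochastic gradients.
arXiv:1805.08863, 2018.

\bibitem[Robnik and Seljak(2024)]{RobnikSeljak}
J.~Robnik and U.~Seljak.
Fluctuation without dissipation: Microcanonical Langevin Monte Carlo.
In \emph{AABI}, 2024. arXiv:2303.18221.

\bibitem[Sekkat and Stoltz(2021)]{SekkatStoltz}
I.~Sekkat and G.~Stoltz.
Quantifying the mini-batching error in Bayesian inference for Adaptive Langevin dynamics.
arXiv:2105.10347, 2021.

\bibitem[Shang et~al.(2015)]{Shang15}
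X.~Shang, Z.~Zhu, B.~Leimkuhler, and A.~J. Storkey.
Covariance-controlled adaptive Langevin thermostat for large-scale Bayesian sampling.
In \emph{NeurIPS}, 2015.

\bibitem[Sommer et~al.(2026)]{Sommer26}
E.~Sommer, K.~Diao, J.~Robnik, U.~Seljak, and D.~R\"ugamer.
Can microcanonical Langevin dynamics leverage mini-batch gradient noise?
arXiv:2602.06500, 2026.

\bibitem[Talay and Tubaro(1990)]{TalayTubaro}
D.~Talay and L.~Tubaro.
Expansion of the global error for numerical schemes solving stochastic differential equations.
\emph{Stochastic Anal. Appl.}, 8:483--509, 1990.

\bibitem[Welling and Teh(2011)]{WellingTeh}
M.~Welling and Y.~W. Teh.
Bayesian learning via stochastic gradient Langevin dynamics.
In \emph{ICML}, 2011.

\bibitem[Wong and Zakai(1965)]{WongZakai}
E.~Wong and M.~Zakai.
On the convergence of ordinary integrals to stochastic integrals.
\emph{Ann. Math. Statist.}, 36:1560--1564, 1965.

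\bibitem[Ye et~al.(2026)]{Ye26}
X.~Ye, Y.~Wang, G.~Lin, and C.~X. Kong.
Nonconvex stochastic gradient sampling at second order accuracy via noise correction.
arXiv:2612.02923, 2026.

\bibitem[Zalcman(1973)]{Zalcman}
L.~Zalcman.
Mean values and differential equations.
\emph{Israel J. Math.}, 14:339--352, 1973.

\end{thebibliography}

\appendix

\section{}\label{app}

Two examples show that Theorem \ref{thm:main} cannot be simplified in the obvious ways. First, the absence of matrices of rank one is not sufficient.

\begin{lemma}
For $d\geq7$ there is a space $\cV$ that contains a positive definite matrix and no matrix of rank one, and that no nondegenerate sampler absorbs.
\end{lemma}

\begin{proof}
Take indices modulo $d$, and suspend the summation convention. Put $t=1/5$, $b_l=e_{l-1}+e_{l+1}$ and $\xi_l=e_l+\mathrm i\,t\,b_l$. Let $\cV$ consist of the matrices
\[
M=\sum_l\big(\alpha_l\,\mathrm{Re}\,\xi_l\xi_l^T+\beta_l\,\mathrm{Im}\,\xi_l\xi_l^T\big),\qquad\alpha_l,\beta_l\in\R .
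\]
The choice $\alpha_l=1$, $\beta_l=0$ gives $M\geq(1-4t^2)I$. In general, entries at cyclic distance above two vanish, and
\[
M_{l-1,l+1}=-t^2\alpha_l,\qquad M_{ll}=\alpha_l-t^2(\alpha_{l-1}+\alpha_{l+1}).
\]
Suppose that $M=aa^T$. Since $d\geq7$, the support of $a$ lies in three consecutive sites, say $\{-1,0,1\}$. Then $\alpha_l=0$ for $l\neq0$. Both $M_{00}=\alpha_0$ and $M_{11}=-t^2\alpha_0$ are nonnegative, so $\alpha_0=0$. The diagonal of $M$ vanishes, and $a=0$.

The quartic $\psi(p)=\sum_l\mathrm{Re}\,(\xi_l\cdot p)^4$ has all its Hessians in $\cV$, and
\[
\psi(p)\geq\sum_lp_l^4-6t^2\sum_lp_l^2(p_{l-1}+p_{l+1})^2\geq(1-24t^2)\sum_lp_l^4 .
\]
It is positive away from the origin. By Theorem \ref{thm:obs}, a sampler that absorbs $\cV$ has $v\equiv0$.
\end{proof}

Second, ``full'' cannot be replaced by ``nondegenerate'', because the velocities may lie in the zero set of an obstruction.

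\begin{lemma}
There is a nondegenerate sampler that absorbs a space with an obstruction.
\end{lemma}

\begin{proof}
Identify $\R^d$ with $\mathbb C^n$, $n\geq3$, and let the dot denote the real inner product. Let $N=\{z:|z|=1,\ \sum_jz_j^2=0\}$ with its normalized Riemannian volume. This set is connected and spans $\R^d$. Put $V_a(z)=(a\cdot\mathrm iz)\,\mathrm iz$. The field $\mathrm iz$ preserves the volume, so $v=z$ and $H=zz^T-(\mathrm iz)(\mathrm iz)^T$, where $z$ and $\mathrm iz$ are read as real vectors.

Let $\psi(p)=|\sum_jp_j^2|^2$. For $z\in N$, the second derivative of $\psi$ at $p$ in the direction $z$ is $8|\sum_jp_jz_j|^2$. It is the same in the direction $\mathrm iz$. So $\nabla^2\psi(p):H=0$ for all $p$, and the sampler absorbs the span of the Hessians of $\psi$.
\end{proof}

\end{document}
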